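\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{\bfseries Concave Knapsack and Packing Programs using Comparison Oracles}
\author{Claude}
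\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a hidden concave program can be recovered from comparisons between its optimal solutions. A buyer maximizes an unknown objective over $n$ divisible items subject to a budget. An algorithm posts two price vectors and learns only under which of them the buyer packs more units in total. Barat, Barman, Das, and Midigeshi showed that this feedback determines a linear objective, and left convex optimization open.

We show that it determines the buyer's optimal solution for \emph{every} nondecreasing concave objective, without smoothness, separability, or a parametric form. At any price vector bounded away from the price cap and from satiation, $\poly(n)\cdot\widetilde O(\eps^{-2/3})$ comparisons yield a $(1-\eps)$-optimal solution. The exponent $2/3$ is optimal, already for three items.

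The main step estimates the buyer's money-metric welfare, a classical problem in demand theory. We prove that its query complexity is $\widetilde\Theta(\eps^{-2/3})$ for randomized and $\Theta(1/\eps)$ for deterministic algorithms. The upper bounds use comparisons alone, and the lower bounds hold even if every query reveals the whole optimal solution.

Finally, and in contrast with the linear case, packing queries are much stronger than knapsack queries: with two constraints per query, $O(n\log(n/\eps))$ comparisons recover the solution.
\end{abstract}

\section{Introduction}
Algorithms that learn from revealed preferences set prices and watch what a buyer purchases \cite{AminEtAl,BalcanEtAl,RUW}. Each observation is a full optimal solution of the buyer's program. Barat, Barman, Das, and Midigeshi~\cite{BBDM} proposed a far weaker form of feedback: the algorithm submits two price vectors and is told which of the two optimal solutions has the larger sum of coordinates. They recover a linear objective, with values on a grid of width $\delta$, from $O(n\log(1/\delta)+B^2)$ such comparisons, where $B$ is the budget. They also ask whether efficient algorithms exist for convex optimization problems.

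Their algorithm rests on the greedy structure of fractional knapsack, and it has only $n$ numbers to find. We consider the program
\[
\max_{\x\in[0,1]^n}\ u(\x)\qquad\text{s.t.}\qquad \p^\top\x\le B
\]
for an arbitrary nondecreasing concave $u$, which allows diminishing returns, substitutes, and complements. Its solution $\x^*(\p)$ is a nonparametric map with $n$ coordinates, while the oracle gives only ordinal information about the single number $\sum_i x^*_i(\p)$. It is not evident that even infinitely many queries determine $\x^*(\p)$. We show that polynomially many do.

\medskip\noindent{\bf Our Results.}
We call a price vector \emph{$\gamma$-regular} if its entries are at most $1-\gamma$, the buyer attains at most a $1-\gamma$ fraction of the value of all the items, and $B\ge\gamma n$. For any such price vector we compute a $(1-\eps)$-optimal solution with
\[
\eps^{-2/3}\cdot\poly(n,1/\gamma,\log(1/\eps))
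\]
comparisons (Theorem~\ref{thm:main}). Thus the comparison oracle simulates the revealed-preference oracle to any accuracy. In particular, a seller who can only rank price lists by total sales can work out how much of each item a strictly concave buyer purchases (Corollary~\ref{cor:ident}). We prove that $\Omega(\eps^{-2/3})$ comparisons are necessary for $n=3$ and $\gamma=1/10$ (Theorem~\ref{thm:lower}).

Our main subroutine estimates \emph{welfare}: the budget that, at unit prices, would be exactly as good for the buyer as the given prices. For fixed $\gamma$, it uses $\widetilde O(\eps^{-2/3})$ comparisons with randomization and $O(1/\eps)$ without, however large $n$ is (Theorem~\ref{thm:welfare}). The matching lower bounds apply to algorithms that query arbitrary packing constraints and see entire optimal solutions. For this task, then, full revealed preferences save at most logarithmic factors over comparisons.

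Three equivalences from the linear theory of \cite{BBDM} fail for concave objectives.
\begin{itemize}
\item Comparing objective values is exponentially stronger than comparing total packings. It reduces the dependence on the accuracy to $\operatorname{polylog}(1/\eps)$ (Theorem~\ref{thm:main}).
\item Packing queries are exponentially stronger than knapsack queries. With two rows per query, $O(n\log(n/(\gamma\eps)))$ comparisons of total packings suffice (Theorem~\ref{thm:tworows}).
\item Unknown comparison weights are no longer harmless. If the oracle compares an unknown weighted sum of the coordinates, recovery from price queries is impossible (Appendix~\ref{app:weights}).
\end{itemize}
Price queries also suffice to solve programs with many packing constraints (Theorem~\ref{thm:packing}).

\medskip\noindent{\bf Our Techniques.}
Flat price vectors $t\one$ play two roles. First, the buyer packs exactly $B/t$ units at such a price, so a comparison with $t\one$ is a threshold test on the total packing. Second, suppose we move prices from $\p$ toward $t\one$, adjusting the budget so as to keep the buyer indifferent. The required rate of adjustment is
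\[
(t\one-\p)^\top\x^*(\p)=t\textstyle\sum_i x_i^*(\p)-B,
\]
which involves nothing but the total packing. So we can follow an indifference curve from any regular price vector to the line of flat prices. There the buyer's preference is known, since cheaper is better.

Following the curve at the optimal rate is the technical core. The curve solves a differential equation whose right-hand side may be discontinuous, and only one bit about its slope is available per query. We cut the curve into $N$ blocks. In each block we refine a deterministic estimate only until it determines the nearest point of a randomly shifted grid of width $N^{-2}$. This costs polylogarithmically many queries per block on average, and it makes the errors \emph{exactly} independent and uniform. Concavity of $u$ turns the buyer's utility along the computed path into a supermartingale, which controls upward deviations. Downward deviations are controlled by running the same process backward. The total error is $O(N^{-3/2})$.

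Welfare estimates give approximate values of the expenditure function, whose supergradients are the optimal solutions. We extract a supergradient while losing only a $\poly(n/\gamma)$ factor in accuracy, which preserves the exponent. For the lower bound, we hide $N$ bits so that each query exposes at most two of them, while the solution depends on their sum.

\medskip\noindent{\bf Additional Related Work.}
Recovering preferences by integrating the \emph{full} demand function goes back to Samuelson~\cite{Samuelson} and Hurwicz and Uzawa~\cite{HU}, and Vartia~\cite{Vartia} gave numerical methods. Hosoya~\cite{Hosoya} treats locally Lipschitz demand, and Mas-Colell~\cite{MasColell} showed that continuous demand need not determine preferences. The differential equation we solve is the one used in this literature. Our contributions are that total packings suffice along paths to a flat price, and the optimal rate for solving the equation without any continuity of demand. Work on incomplete demand systems \cite{vonHaefen} observes the demand for some of the items and recovers preferences only in part.

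The error rates $N^{-1}$ and $N^{-3/2}$ are those of deterministic and randomized integration of a monotone function, due to Kiefer~\cite{Kiefer} and Novak~\cite{Novak}. That problem is the special case in which the slope does not depend on the budget, and our lower bounds adapt its standard hard instances. Rounding to a shifted grid is subtractive dither \cite{Schuchman}. Refining an estimate with decreasing probability recalls \cite{RheeGlynn}, and our reversal argument is a form of Siegmund duality \cite{Siegmund}.

In computer science, query-efficient learning from revealed preferences is known for parametric classes such as linear, CES, and separable piecewise-linear utilities \cite{BalcanEtAl}, again from full solutions. Recent work on optimization with comparisons, such as \cite{ScheinbergXiong}, compares the objective at points of the algorithm's choice. Here the algorithm neither picks nor sees the points, and the compared quantity is not the objective.

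\section{Notation and Preliminaries}
We write $\one$ for the all-ones vector, $\e_j$ for the $j$th unit vector, and $|\x|=\sum_i x_i$ for $\x\ge\mathbf 0$. The parameters $\eps,\beta,\gamma$ lie in $(0,1/2]$. An \emph{objective} is a continuous, concave, nondecreasing function $u:[0,1]^n\to[0,1]$, normalized by $u(\mathbf 0)=0$ and $u(\one)=1$. For prices $\p\ge\mathbf 0$, a budget $y>0$, and a value $z\in[0,1]$, let
\[
V(\p,y)=\max\{u(\x):\p^\top\x\le y\},\qquad E(\p,z)=\min\{\p^\top\x:u(\x)\ge z\},
\]
where $\x$ ranges over $[0,1]^n$. The function $E$ is the \emph{expenditure function}. The buyer's budget $B\in(0,n)$ is known, and $V(\p)=V(\p,B)$.

As in \cite{BBDM}, queried prices lie in $[0,1]^n$. The solution $\x^*(\p)$ is an optimizer for $V(\p)$, chosen by an arbitrary fixed rule subject to $\p^\top\x^*(\p)=\min\{B,|\p|\}$. That is, the buyer spends as much of the budget as possible. This is automatic when $u$ is strictly increasing. The \emph{comparison oracle} returns
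\[
\mathcal O(\p,\q)=\sign\big(|\x^*(\p)|-|\x^*(\q)|\big),
\]
and the \emph{value-comparison oracle} returns $\sign(V(\p)-V(\q))$. For a matrix $\mathbf P\in[0,1]^{m\times n}$, we let $\x^*(\mathbf P)$ be a fixed optimizer of $u$ subject to $\mathbf P\x\le B\one$.

\begin{definition}[Regular Prices]
A vector $\p\ge\mathbf 0$ is \emph{$\gamma$-regular} if $\|\p\|_\infty\le1-\gamma$, $V(\p)\le1-\gamma$, and $B\ge\gamma n$.
\end{definition}

\begin{definition}[Concave Knapsack using Comparison Oracle (CKCO)]
The input consists of $B,\gamma,\eps$, a $\gamma$-regular vector $\p$, and access to $\mathcal O$ for an unknown objective $u$. The \emph{CKCO problem} is to find $\widehat\x\in[0,1]^n$ with $\p^\top\widehat\x\le B$ and $u(\widehat\x)\ge(1-\eps)V(\p)$. The \emph{welfare problem} is to estimate $W(\p)=E(\one,V(\p))/n$ to additive error $\eps$.
\end{definition}

\begin{remark}
Every $\p\in[0,1)^n$ with $V(\p)<1$ is regular for some $\gamma>0$. Prices equal to $1$ can be handled by scaling $\p$, and then the output, by $1-\min\{\eps,\gamma/2\}$. The query complexity then remains polynomial in $n$, $1/\gamma$, and $1/\eps$. We ask for solutions rather than for $u$ itself because increasing transformations of $u$ do not affect the oracle.
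\end{remark}

The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $\p,\q\ge\mathbf 0$, $y>0$, and $0<z<z'<1$.
\begin{enumerate}
\item[(i)] $E(\cdot,z)$ is concave, nondecreasing, and positively homogeneous. Also, $|E(\p,z)-E(\q,z)|\le\|\p-\q\|_1$.
\item[(ii)] $E(\p,\cdot)$ is convex, and $E(\p,z)\le\frac{E(\p,z')-E(\p,z)}{z'-z}\le\frac{|\p|}{1-z'}$.
\item[(iii)] $V(\p,y)-z$ and $y-E(\p,z)$ have the same sign. If both vanish, every optimizer $\x$ for $V(\p,y)$ satisfies $\p^\top\x=y$ and $E(\q,z)\le y+(\q-\p)^\top\x$.
\item[(iv)] $|V(\p)-V(\q)|\le\frac nB\|\p-\q\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $E(\cdot,z)$ is a minimum of linear functions with coefficients in $[0,1]$. In (ii), convexity follows from the concavity of $u$, and the slope bounds follow from $E(\p,0)=0$ and $E(\p,1)\le|\p|$.

For (iii), by definition $V(\p,y)\ge z$ if and only if $E(\p,z)\le y$. The strict inequalities are equivalent too: a solution with budget to spare improves when moved toward $\one$, and a solution with value to spare can be scaled down. The last assertion follows from $u(\x)=z$.

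For (iv), use $u(\theta\x)\ge\theta u(\x)$ for $\theta\in[0,1]$. It gives $V(\q)\le V(\p,B+n\|\p-\q\|_\infty)\le(1+\frac nB\|\p-\q\|_\infty)V(\p)$.
\end{proof}

If $\p$ is $\gamma$-regular, then $V(\p)\ge u(\frac Bn\one)\ge\gamma$, and $E(\one,V(\p))\ge E(\p,V(\p))=B\ge\gamma n$. By Lemma~\ref{lem:basic}(ii), welfare therefore ranks $\gamma$-regular prices:
\begin{equation}\label{eq:rank}
V(\q)\ge V(\p)\quad\Longrightarrow\quad W(\q)-W(\p)\ge\gamma\,(V(\q)-V(\p)).
\end{equation}
We also record the calibration provided by flat prices:
\begin{equation}\label{eq:flat}
\big|\x^*\big(\tfrac BH\one\big)\big|=H\qquad\text{for every }H\in[B,n].
\end{equation}

\begin{lemma}\label{lem:near}
Let $\p$ be $\gamma$-regular and $r=\gamma^3/10$. If $\q\ge\mathbf 0$, $\|\q-\p\|_\infty\le2r$, and $|y-B|\le2rn$, then $\frac By\q$ is $\gamma/2$-regular.
\end{lemma}
\begin{proof}
We have $|B/y-1|\le4r/\gamma$, so $\|\frac By\q-\p\|_\infty\le5r/\gamma=\gamma^2/2$. Now apply Lemma~\ref{lem:basic}(iv).
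\end{proof}

\section{Concave Knapsack using Comparison Oracle}
This section proves our two main upper bounds.

\begin{theorem}\label{thm:main}
The CKCO problem can be solved with probability at least $1-\beta$ using
\[
\eps^{-2/3}\cdot\poly\big(n,1/\gamma,\log(1/(\eps\beta))\big)
\]
comparison queries. With the value-comparison oracle instead, $\poly(n,\log(1/(\gamma\eps\beta)))$ queries suffice.
\end{theorem}

\begin{theorem}\label{thm:welfare}
The welfare problem can be solved deterministically with $O(\gamma^{-6}+\gamma^{-2}/\eps)$ comparison queries. It can be solved with probability at least $1-\beta$ with $\poly(1/\gamma)\,\eps^{-2/3}\log^2(1/\eps)\log(1/\beta)$ comparison queries.
\end{theorem}

The argument has three parts.
\begin{itemize}
\item Section~\ref{sec:slopes} reduces the welfare problem to following one curve in a planar family. A single comparison tests the slope of the curve through a given point.
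\item Sections~\ref{sec:trace} and~\ref{sec:dither} follow this curve, first deterministically and then with randomization.
\item Sections~\ref{sec:expend} and~\ref{sec:proofmain} convert welfare estimates into a near-optimal solution.
\end{itemize}

\subsection{Testing the Slopes of Indifference Curves}\label{sec:slopes}
Fix a $\gamma$-regular $\p$, and set
\[
z_0=V(\p),\quad t=1-\gamma,\quad\kappa=1-\eps/4,\quad\mathbf d=t\one-\p,\quad\boldsymbol\pi_s=\p+\kappa s\,\mathbf d\quad(0\le s\le1).
\]
Then $\mathbf d\in[0,1]^n$ and $\p\le\boldsymbol\pi_s\le t\one$.

Consider values $z$ in the window $|z-z_0|\le\gamma^3/4$, which lies inside $[\gamma/2,1-\gamma/2]$. There the slopes of $E(\boldsymbol\pi_s,\cdot)/n$ are at most $2/\gamma$, by Lemma~\ref{lem:basic}(ii). Since $E(\boldsymbol\pi_s,z_0)\ge B$, it follows that
\begin{equation}\label{eq:window}
E(\boldsymbol\pi_s,z)\ge B-\gamma^2n/2\ge(1-\gamma/2)B
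\end{equation}
throughout the window. By the same lemma, the slopes are then at least $\gamma/2$.

Let $L=4/\gamma^2$, and define
\[
\phi(s,\zeta)=\tfrac1n E\big(\boldsymbol\pi_s,\ z_0+\tfrac2\gamma\zeta\big)\qquad\text{for }s\in[0,1],\ |\zeta|\le\gamma^4/8.
\]
Extend $\phi$ continuously to $\RR^2$ as follows. First extend it in $\zeta$, with slope $1$ below the window and slope $L$ above it. Then extend it in $s$, with slope $1$ for $s<0$ and slope $0$ for $s>1$. The result has two properties:
\begin{enumerate}
\item[(C1)] Each $\phi(\cdot,\zeta)$ is concave, with slopes in $[0,1]$.
\item[(C2)] Each $\phi(s,\cdot)$ is convex, with slopes in $[1,L]$.
\end{enumerate}
The \emph{level} $\ell(s,y)$ of a point is the unique $\zeta$ with $\phi(s,\zeta)=y$. By (C2), it is concave in $y$, with slopes in $[1/L,1]$.

We know that $\phi(0,0)=B/n$. Also, $\|\boldsymbol\pi_1-t\one\|_\infty\le\eps/4$ gives $|\phi(1,0)-tW(\p)|\le\eps/4$. As $t\ge1/2$, \emph{it suffices to estimate $\phi(1,0)$ to within $\eps/4$.}

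Call a point $(s,y)$ \emph{safe} if $s\in[0,1]$ and $|y-\phi(s,0)|\le\gamma^4/8$.

\begin{lemma}\label{lem:test}
For every safe point $(s,y)$ there is a number $g(s,y)\in[0,1]$ such that
\begin{equation}\label{eq:tangent}
\phi(s',\ell(s,y))\le y+g(s,y)\,(s'-s)\qquad\text{for all }s'\in\RR.
\end{equation}
For any threshold $\sigma$, one comparison query decides whether $g(s,y)\ge\sigma$.
\end{lemma}
\begin{proof}
By (C2), $|\ell(s,y)|\le\gamma^4/8$, so $ny=E(\boldsymbol\pi_s,z)$ for some $z$ in the window. By \eqref{eq:window}, the vector $\q=\frac B{ny}\boldsymbol\pi_s$ lies in $[0,1]^n$. Let $\x=\x^*(\q)$ and $g(s,y)=\kappa\,\mathbf d^\top\x/n\in[0,1]$.

Lemma~\ref{lem:basic}(iii) gives $\boldsymbol\pi_s^\top\x=ny$, and it gives \eqref{eq:tangent} for $s'\in[0,1]$. The inequality extends to all $s'$ because $0\le g(s,y)\le1$. Finally, $(1-\kappa s)\mathbf d=t\one-\boldsymbol\pi_s$, and therefore
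\[
g(s,y)=\frac{\kappa}{1-\kappa s}\left(\frac{t\,|\x|}{n}-y\right).
\]
So $g(s,y)\ge\sigma$ is equivalent to $|\x|\ge H$ for a known number $H$. We have $B=\q^\top\x\le|\x|\le n$, so the answer is known if $H\notin[B,n]$. Otherwise, by \eqref{eq:flat}, it is given by $\mathcal O(\q,\frac BH\one)$.
\end{proof}

At all other points, let $g(s,y)\in[0,1]$ be any number satisfying \eqref{eq:tangent}; one exists by (C1). We analyze our algorithms as though every point could be tested, and then verify that they test only safe points. The line on the right of \eqref{eq:tangent} is called the \emph{tangent} at $(s,y)$. Since $\ell$ is increasing and $1$-Lipschitz in $y$, for every $v\ge0$:
\begin{equation}\label{eq:below}
\text{if $(s',y')$ lies at most $v$ below the tangent at $(s,y)$, then }\ell(s',y')\ge\ell(s,y)-v.
\end{equation}

\subsection{Tracing a Curve Deterministically}\label{sec:trace}
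Algorithm~\ref{alg:trace} follows the curve through $(a,y)$ across an interval $[a,b]\subseteq[0,1]$. It takes $k$ steps, whose slopes are nonincreasing multiples of $\Gamma$, where $1/\Gamma\ge2$ is an integer.

\begin{algorithm}[ht]
\caption{$\textsc{Trace}(a,b,y,k,\Gamma)$}\label{alg:trace}
\begin{algorithmic}[1]
\State Set $\Delta=(b-a)/k$, $s_i=a+i\Delta$, and $y_0=y$.
\State Find the smallest multiple $\sigma_0$ of $\Gamma$ that exceeds $g(a,y)$.
\For{$i=1,\dots,k$}
\State Call a multiple $\sigma\ge0$ of $\Gamma$ \emph{admissible} if $g(s_i,\,y_{i-1}+\sigma\Delta)\ge\sigma$.
\State If $\sigma_{i-1}$ is admissible, set $\sigma_i=\sigma_{i-1}$.
\State Otherwise, find an admissible $\sigma_i<\sigma_{i-1}$ such that $\sigma_i+\Gamma$ is not admissible.
\State Set $y_i=y_{i-1}+\sigma_i\Delta$.
\EndFor
\State \textbf{Return} $y_k$ and $\err=L\big(2\Gamma(b-a)+(\sigma_0-\sigma_k)\Delta\big)$.
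\end{algorithmic}
\end{algorithm}

The slope $0$ is always admissible, so each search succeeds. Scanning downward uses $O(k+1/\Gamma)$ tests in total. Bisection uses $O(k\log(1/\Gamma))$ tests. It needs no monotonicity, since it only has to keep one admissible and one inadmissible endpoint.

For an integer $N$, define the chord slope $c(s,\zeta)=N\big(\phi(s+\frac1N,\zeta)-\phi(s,\zeta)\big)$. By (C1) and (C2), it lies in $[0,1]$, is nonincreasing in $s$, and is $NL$-Lipschitz in $\zeta$.

\begin{lemma}\label{lem:trace}
Let $\zeta=\ell(a,y)$.
\begin{enumerate}
\item[(i)] For every $j$, we have $y_j\le\phi(s_j,\zeta)\le y_j+\err$.
\item[(ii)] Suppose that $b-a=1/N$ and $k\ge2L$, and let $\theta=c(a-\frac1N,\zeta)-c(b,\zeta)$. Then $N\cdot\err\le 2L\theta/k+6L\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part (i), admissibility of $\sigma_i$ says that $(s_{i-1},y_{i-1})$ lies on or above the tangent at $(s_i,y_i)$. By \eqref{eq:below}, the levels $\ell(s_i,y_i)$ are nonincreasing, so all of them are at most $\zeta$.

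To bound them from below, let $Q_0=(a,y)$ and $Q_i=(s_i,y_i+\Gamma\Delta)$ for $i\ge1$. Call $i$ a \emph{corner} if $i=0$ or $\sigma_i<\sigma_{i-1}$. By construction, $g(Q_i)<\sigma_i+\Gamma$ at every corner. Given $j\ge1$, let $i$ be the last corner before $j$. Then
\[
y_j-y_i=\sigma_i(s_j-s_i)-(\sigma_i-\sigma_j)\Delta .
\]
Hence $Q_j$ lies at most $\Gamma(s_j-s_i)+(\sigma_i-\sigma_j)\Delta$ below the tangent at $Q_i$. By \eqref{eq:below} and induction,
\[
\ell(Q_j)\ge\zeta-\Gamma(s_j-a)-(\sigma_0-\sigma_j)\Delta .
\]
The levels of $Q_j$ and $(s_j,y_j)$ differ by at most $\Gamma\Delta$. So both are within $\err/L$ of $\zeta$, and (C2) gives part (i).

For part (ii), inequality \eqref{eq:tangent} at $s'=a-1/N$ gives $\sigma_0\le g(a,y)+\Gamma\le c(a-\frac1N,\zeta)+\Gamma$. Let $i$ be the last corner, so that $\sigma_k=\sigma_i$. Inequality \eqref{eq:tangent} at $Q_i$, with $s'=s_i+1/N$, gives
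\[
\sigma_k+\Gamma>g(Q_i)\ge c(s_i,\ell(Q_i))\ge c(s_i,\zeta)-N\cdot\err\ge c(b,\zeta)-N\cdot\err .
\]
Write $D=\sigma_0-\sigma_k$, so that $N\cdot\err=2L\Gamma+LD/k$. We have shown that $D\le\theta+2\Gamma+2L\Gamma+LD/k$. As $k\ge2L$, this yields $D\le2\theta+8L\Gamma$, and part (ii) follows.
\end{proof}

\begin{proof}[Proof of the deterministic bound in Theorem~\ref{thm:welfare}]
Run $\textsc{Trace}(0,1,B/n,k,1/k)$ with downward scans and $k=\lceil\max\{40L/\gamma^4,\,16L/\eps\}\rceil$. This takes $O(k)$ tests, and $\err\le4L/k\le\eps/4$. By Lemma~\ref{lem:trace}(i) and (C1), every tested point is within vertical distance $4L/k+2/k\le\gamma^4/8$ of the curve $\phi(\cdot,0)$. Hence it is safe.
\end{proof}

\subsection{Tracing a Curve with Lazy Rounding}\label{sec:dither}
For a sufficiently large absolute constant $C$, set
\[
N=\big\lceil C\max\{\gamma^{-6},(L/\eps)^{2/3}\}\big\rceil,\qquad h=N^{-2},\qquad\Gamma=N^{-4},\qquad a_j=j/N .
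\]

\begin{algorithm}[ht]
\caption{Estimating $\phi(1,0)$ by lazy rounding}\label{alg:dither}
\begin{algorithmic}[1]
\State Set $Y_0=B/n$ and $k_0=\lceil2L\rceil$.
\For{$j=0,\dots,N-1$}
\State Draw $U_j$ uniformly from $[0,h)$.
\For{$k=k_0,2k_0,4k_0,\dots$}
\State Compute $(\widehat y,\err)=\textsc{Trace}(a_j,a_{j+1},Y_j,k,\Gamma)$, using bisection.
\State If all points of $[\widehat y,\widehat y+\err]$ have the same nearest point in $U_j+h\mathbb Z$, let $Y_{j+1}$ be that point and go to the next $j$.
\State Otherwise, if $k\ge N^2$, abort.
\EndFor
\EndFor
\State \textbf{Return} $Y_N$.
\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg:dither} through an ideal process that never aborts. In this process $\zeta_j=\ell(a_j,Y_j)$, and $Y_{j+1}$ is the point of $U_j+h\mathbb Z$ nearest to $\Phi_j=\phi(a_{j+1},\zeta_j)$. By Lemma~\ref{lem:trace}(i), the algorithm agrees with the ideal process until it aborts.

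The number $\Phi_j$ is determined by $U_0,\dots,U_{j-1}$. Conditioned on these, $\xi_j=Y_{j+1}-\Phi_j$ is uniform on $[-h/2,h/2]$. Thus \emph{the errors $\xi_0,\dots,\xi_{N-1}$ are independent and uniform}. Moreover, $\zeta_0=0$ and $|\zeta_{j+1}-\zeta_j|\le h/2$.

\begin{lemma}\label{lem:walk}
In the ideal process, $\Pr\{|\zeta_N|\ge2N^{-3/2}\}\le2e^{-8}$.
\end{lemma}
\begin{proof}
Define $T_j^\xi(\zeta)=\ell\big(a_{j+1},\,\phi(a_{j+1},\zeta)+\xi\big)$, so that $\zeta_{j+1}=T_j^{\xi_j}(\zeta_j)$. The map $T_j^\xi$ is an increasing bijection of $\RR$, its inverse is $T_j^{-\xi}$, and it moves each point by at most $|\xi|$. Since $\ell$ is concave in $y$, Jensen's inequality gives
\[
\EE\,T_j^{\xi_j}(\zeta)\le\zeta\qquad\text{and}\qquad\EE\,T_j^{-\xi_j}(\zeta)\le\zeta\qquad\text{for every fixed }\zeta .
\]
Let $\rho=2N^{-3/2}$. The sequence $(\zeta_j)$ is a supermartingale with increments at most $h/2$ in absolute value. Azuma's inequality gives $\Pr\{\zeta_N\ge\rho\}\le\exp(-2\rho^2/(Nh^2))=e^{-8}$.

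For the other tail, invert the maps:
\[
\zeta_N\le-\rho\quad\Longleftrightarrow\quad T_0^{-\xi_0}\circ T_1^{-\xi_1}\circ\dots\circ T_{N-1}^{-\xi_{N-1}}(-\rho)\ge0 .
\]
Because the $\xi_j$ are independent, applying these maps one at a time to $-\rho$ again produces a supermartingale with increments at most $h/2$. The event on the right requires it to rise by $\rho$, which has probability at most $e^{-8}$.
\end{proof}

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg:dither} tests only safe points, aborts with probability at most $1/20$, and makes $O(L^2N\log^2N)$ tests in expectation.
\end{lemma}
\begin{proof}
A point tested in block $j$ is within vertical distance $2/N$ of the curve $\phi(\cdot,\zeta_j)$. Since $|\zeta_j|\le1/(2N)$, it is within $2/N+L/(2N)\le\gamma^4/8$ of $\phi(\cdot,0)$. So it is safe.

Let $\theta_j=c(a_{j-1},\zeta_j)-c(a_{j+1},\zeta_j)\ge0$. Put $\zeta_{-1}=0$ and $c_j=c(a_j,\zeta_j)\in[0,1]$. The Lipschitz bound on $c$ gives $\theta_j\le c_{j-1}-c_{j+1}+NLh$. This telescopes, so on every path of the ideal process,
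\begin{equation}\label{eq:turn}
\sum_{j=0}^{N-1}\theta_j\le L+2 .
\end{equation}

Condition on $U_0,\dots,U_{j-1}$, which fixes $\Phi_j$ and $\theta_j$. By Lemma~\ref{lem:trace}, the run with $k$ steps is inconclusive only if a midpoint between consecutive grid points lies within $(2L\theta_j/k+6L\Gamma)/N$ of $\Phi_j$. The probability of this is at most
\[
\frac{4LN\theta_j}{k}+\frac{12L}{N^3}.
\]
Taking $k\ge N^2$ and using \eqref{eq:turn}, the probability of aborting is at most $4L(L+2)/N+12L/N^2\le1/20$.

The run with $2k$ steps occurs only if the run with $k<N^2$ steps is inconclusive. Summing over the $O(\log N)$ values of $k$, block $j$ takes $O(L+LN\theta_j\log N)$ steps in conditional expectation. By \eqref{eq:turn}, the expected total is $O(L^2N\log N)$. Each step uses $O(\log N)$ tests.
\end{proof}

\begin{proof}[Proof of the randomized bound in Theorem~\ref{thm:welfare}]
Stop Algorithm~\ref{alg:dither} once it exceeds twenty times the bound of Lemma~\ref{lem:cost}. By Lemmas~\ref{lem:walk} and~\ref{lem:cost}, with probability at least $4/5$ it finishes and
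\[
|Y_N-\phi(1,0)|\le L|\zeta_N|\le2LN^{-3/2}\le\eps/4 .
\]
Take the median of $O(\log(1/\beta))$ independent runs.
\end{proof}

\subsection{Evaluating the Expenditure Function}\label{sec:expend}
Keep $z_0=V(\p)$, and let
\[
r=\gamma^3/10,\qquad R=\{\q\ge\mathbf 0:\|\q-\p\|_\infty\le r\},\qquad f(\q)=E(\q,z_0).
\]
The function $f$ is concave, and $f(\p)=B$. The next lemma evaluates $f$ on the box $R$. The one after it shows that an approximate supergradient of $f$ on $R$ is enough.

\begin{lemma}\label{lem:eval}
Let $\q\in R$ and $\eta\in(0,1/2]$. Then $O(\log(1/\eta))$ welfare estimates of accuracy $\eta$, all at $\gamma/2$-regular prices, determine $f(\q)$ to within $9\eta n/\gamma^2$. So do $O(\log(1/\eta))$ value comparisons.
\end{lemma}
\begin{proof}
We know that $|f(\q)-B|\le rn$, and we bisect over $y$ in this range. The vector $\q'=\frac By\q$ is $\gamma/2$-regular by Lemma~\ref{lem:near}, and $V(\q')=V(\q,y)$. By Lemma~\ref{lem:basic}(iii), $y-f(\q)$ has the sign of $V(\q')-V(\p)$. A value comparison gives this sign exactly.

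With welfare estimates, we use the estimated sign of $W(\q')-W(\p)$ instead. It can be wrong only if $|W(\q')-W(\p)|\le2\eta$. In that case \eqref{eq:rank} gives $|V(\q')-z_0|\le4\eta/\gamma$, and Lemma~\ref{lem:basic}(ii) gives
\[
|y-f(\q)|=|E(\q,V(\q'))-E(\q,z_0)|\le8\eta n/\gamma^2 .
\]
Hence the bisection interval always stays within this distance of $f(\q)$. Stop when its length is at most $\eta n$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\tau=\eps\gamma r/(8n)$. Suppose that $\x\ge\mathbf 0$ satisfies $\p^\top\x\le B+\tau n$, and that $\q^\top\x\ge f(\q)-3\tau n$ for all $\q\in R$. Then
\[
\widehat\x=\frac1{1+\eps}\min\big\{\x+\tfrac{\eps\gamma}2\one,\ \one\big\},
\]
with the minimum taken coordinatewise, solves the CKCO problem.
\end{lemma}
\begin{proof}
Let $\q\in[0,1]^n$. The point $(1-r)\p+r\q$ lies in $R$, so the hypotheses and the concavity of $f$ give
\[
(1-r)(B+\tau n)+r\,\q^\top\x\ \ge\ (1-r)B+rf(\q)-3\tau n .
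\]
Thus $\q^\top\x\ge f(\q)-4\tau n/r=f(\q)-\eps\gamma/2$. It follows that $\q^\top(\x+\frac{\eps\gamma}2\one)\ge f(\q)$ whenever $\|\q\|_\infty=1$, and by homogeneity for all $\q\ge\mathbf 0$.

By the separation theorem, $\x+\frac{\eps\gamma}2\one$ belongs to the closed convex set $\{\x'\in[0,1]^n:u(\x')\ge z_0\}+\RR^n_{\ge0}$. Therefore $u(\widehat\x)\ge z_0/(1+\eps)$. Also, $(1+\eps)\,\p^\top\widehat\x\le B+\tau n+\eps\gamma n/2\le(1+\eps)B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
We use two known results.

\begin{theorem}[Ellipsoid method; see \cite{GLS}]\label{thm:ellipsoid}
For $\rho\in(0,1)$, there is a procedure that adaptively proposes $O(d^2\log(2d/\rho))$ points of $[0,2]^d$ and has the following property. If each proposal is answered by a half-space that excludes it, then the intersection of $[0,2]^d$ with these half-spaces contains no cube of side $\rho$.
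\end{theorem}

\begin{theorem}[{\cite[Corollary 1]{BLNR}}]\label{thm:blnr}
Let $F_0$ be convex and $\Lambda$-Lipschitz on $[0,1]^n$, and let $F$ satisfy $|F-F_0|\le\eta/n$. There is a randomized algorithm that evaluates $F$ at $n^{4.5}\operatorname{polylog}(n,\Lambda,1/\eta)$ points and returns $X$ with $\EE F_0(X)\le\min F_0+O(\eta)$.
\end{theorem}

By rescaling, Theorem~\ref{thm:blnr} applies on the box $R$. By Markov's inequality and repetition, its guarantee holds with probability $1-\beta'$ at the cost of a factor $O(\log(1/\beta'))$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be as in Lemma~\ref{lem:round}, and let $c_0>0$ be a small absolute constant. We first build a fixed function $\widetilde f$ with $|\widetilde f-f|\le c_0\tau$ on $R$. To evaluate it, round the argument to a grid of mesh $c_0\tau/(2n)$, apply Lemma~\ref{lem:eval} with accuracy
\[
\eta=\frac{c_0\gamma^2\tau}{18n}=\Theta\Big(\frac{\eps\gamma^6}{n^2}\Big),
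\]
and store the result for reuse. The grid has $(n/(\gamma\eps))^{O(n)}$ points. We choose the failure probability in Theorem~\ref{thm:welfare} small enough for a union bound over all of them, with total failure probability $\beta/2$. One evaluation then costs $\eps^{-2/3}\poly(n,1/\gamma,\log(1/(\eps\beta)))$ comparisons. With value comparisons, it costs $O(\log(n/(\gamma\eps)))$.

Run the ellipsoid method in $[0,2]^n$ with $\rho=\tau$, and answer a proposal $\x$ as follows.
\begin{itemize}
\item If $\p^\top\x>B+\tau n$, return the half-space $\{\x':\p^\top\x'\le B+\tau n\}$.
\item Otherwise, use Theorem~\ref{thm:blnr} to find $\q\in R$ that minimizes the convex function $\q^\top\x-f(\q)$ to within $\tau n$. If $\q^\top\x<\widetilde f(\q)-\tau n$, return $\{\x':\q^\top\x'\ge\widetilde f(\q)-\tau n\}$. If not, stop.
\end{itemize}
We repeat the minimizations enough times that all of them succeed with probability at least $1-\beta/2$.

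We have $\p^\top\x^*(\p)=B$ and $\q^\top\x^*(\p)\ge f(\q)$ for all $\q\ge\mathbf 0$. So every returned half-space contains the cube $\x^*(\p)+[0,\tau]^n$. By Theorem~\ref{thm:ellipsoid}, the process must stop. At that point $\q^\top\x-f(\q)\ge-2\tau n$ for the computed $\q$, and hence $\q^\top\x-f(\q)\ge-3\tau n$ on all of $R$. Lemma~\ref{lem:round} now gives the solution. In total, $\widetilde f$ is evaluated $\poly(n,\log(1/(\gamma\eps\beta)))$ times.
\end{proof}

\begin{corollary}\label{cor:ident}
Suppose that two objectives induce the same comparison oracle. Let $\p\in[0,1)^n$ be such that both optimal values at $\p$ are below $1$. Then the two programs have a common optimal solution at $\p$. In particular, if both solutions are unique, they are equal.
\end{corollary}
\begin{proof}
Take $\gamma$ small enough that $\p$ is $\gamma$-regular for both objectives, and take $\beta=1/3$. For every $\eps$, some run of the algorithm succeeds for both. Any limit point of these outputs, as $\eps\to0$, is optimal for both.
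\end{proof}

\section{Lower Bound for Concave Knapsack using Comparison Oracle}\label{sec:lower}
We show that the exponents above cannot be improved, even with more informative feedback.

\begin{theorem}\label{thm:lower}
Let $n=3$, $B=2$, and $\gamma=1/10$. Each of the following tasks requires $\Omega(\eps^{-2/3})$ queries for randomized algorithms with success probability $2/3$, and $\Omega(1/\eps)$ queries for deterministic algorithms.
\begin{enumerate}
\item[(i)] The CKCO problem, even if a query $\p$ returns the number $|\x^*(\p)|$.
\item[(ii)] The welfare problem, even if a query is an arbitrary matrix $\mathbf P\in[0,1]^{m\times3}$ and returns the vector $\x^*(\mathbf P)$.
\end{enumerate}
\end{theorem}

\subsection{Objectives with Prescribed Solutions}
We describe objectives through the value that the buyer gives up relative to $\one$.

\begin{lemma}\label{lem:dual}
Let $n-1\le B<n$. Let $\psi$ be positive, smooth, convex, and positively homogeneous on $\RR^n_{\ge0}\setminus\{\mathbf 0\}$. Suppose that $\y(\p)=(|\p|-B)\nabla\log\psi(\p)$ lies in $[0,1]^n$ whenever $\p\in[0,1]^n$ and $|\p|>B$. Define
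\[
J(\y)=\max_{\q\ge\mathbf 0,\ |\q|=1}\frac{\q^\top\y}{\psi(\q)},\qquad u(\x)=1-\frac{J(\one-\x)}{J(\one)} .
\]
Then $u$ is an objective, and its optimal solution is unique at every $\p\in[0,1]^n$. This solution is $\one$ if $|\p|\le B$, and $\one-\y(\p)$ otherwise. In the latter case, $J(\y(\p))=(|\p|-B)/\psi(\p)$.
\end{lemma}
\begin{proof}
The function $J$ is convex, nondecreasing, and positive on nonzero nonnegative vectors. This shows that $u$ is an objective and settles the case $|\p|\le B$.

Let $|\p|>B$, which forces every $p_i>0$, and put $J^*=(|\p|-B)/\psi(\p)$. A solution $\one-\y$ is feasible exactly when $\p^\top\y\ge|\p|-B$, and then $J(\y)\ge J^*$. By convexity and homogeneity, $\q^\top\nabla\psi(\p)\le\psi(\q)$ for all $\q$, with equality at $\q=\p$. So $\y(\p)=J^*\nabla\psi(\p)$ is feasible and attains $J^*$.

Conversely, if $\y$ is feasible and attains $J^*$, then $J^*\psi(\q)-\q^\top\y$ is nonnegative and vanishes at the interior point $\q=\p$. Its gradient there is zero, so $\y=\y(\p)$.
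\end{proof}

\subsection{Lower Bound Construction}
Let $\mathbf a\in\{-1,1\}^N$ be a hidden string, and let $S=\sum_k a_k$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
A(\alpha)=\frac{c}{N^2}\sum_{k=1}^N a_k\,\chi(8N\alpha-N-k+1),\qquad D(\alpha)=\frac{A(\alpha)}{\alpha},
\]
where $D=0$ for $\alpha\le1/8$. Thus $A$ vanishes for $\alpha\le1/8$, and $A(1/4)=cS/N^2$. At each $\alpha$, the derivative $A'(\alpha)$ depends on at most one bit, whose index is determined by $\alpha$. For a small absolute constant $c>0$,
\[
|A|,|A'|,|D|,|D'|\le1/N\qquad\text{and}\qquad|A''|,|D''|\le1 .
\]

Give each price vector the coordinates
\[
\alpha_1=\frac{p_1+p_2-2p_3}{|\p|}\in[-2,1],\qquad\alpha_2=\frac{p_1-p_2}{|\p|}\in[-1,1].
\]
Let $\psi(\p)=|\p|\exp(G(\alpha_1,\alpha_2)/50)$, where $G$ is one of
\[
G_{\rm i}=\alpha_1^2+D(\alpha_1)\,\alpha_2+\frac{\alpha_2^2}{N^2},\qquad G_{\rm ii}=\alpha_1^2+A(\alpha_1).
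\]

Both functions are convex on this rectangle. For $G_{\rm ii}$ this is clear. The Hessian of $G_{\rm i}$ has diagonal entries at least $1$ and $2/N^2$, and its off-diagonal entry is at most $1/N$ in absolute value. Hence $\psi$ is convex, being the perspective of a convex function composed with a linear map. Each $G$ has a critical point at the origin, so $\min G=0$ and $J(\one)=1$. Moreover,
\begin{equation}\label{eq:grad}
|\p|\,\nabla\log\psi=\one+\frac{\partial_1G}{50}\big((1,1,-2)-\alpha_1\one\big)+\frac{\partial_2G}{50}\big((1,-1,0)-\alpha_2\one\big).
\end{equation}
Since $|\partial_1G|\le5$ and $|\partial_2G|\le3$, the right side lies in $[1/2,3/2]^3$. Also $(|\p|-2)/|\p|\le1/3$, so Lemma~\ref{lem:dual} applies.

The target price is $\p^\circ=(0.9,0.9,0.6)$, with coordinates $(1/4,0)$. We have $1-V(\p^\circ)=\frac16\exp(-G(1/4,0)/50)\in[1/7,1/6]$, so $\p^\circ$ is $1/10$-regular.

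\begin{lemma}\label{lem:reduce}
Use $G_{\rm i}$ for task (i) of Theorem~\ref{thm:lower}, and $G_{\rm ii}$ for task (ii). The answer to each query depends on at most one bit of $\mathbf a$, whose index is determined by the query. For an absolute constant $C_1$, a correct output at $\p^\circ$ determines $\sign(S)$ whenever $|S|\ge C_1\max\{1,\eps N^2\}$.
\end{lemma}
\begin{proof}
\emph{Task (i).} By \eqref{eq:grad}, the number $|\x^*(\p)|$ depends on $\mathbf a$ only through
\[
\alpha_1\partial_1G_{\rm i}+\alpha_2\partial_2G_{\rm i}=2\alpha_1^2+\alpha_2A'(\alpha_1)+2\alpha_2^2/N^2,
\]
and so through at most one bit.

Let $\q^{\pm}=(0.9\pm0.06,\ 0.9\mp0.06,\ 0.6)$. These vectors have coordinates $(1/4,\pm1/20)$, and their average is $\p^\circ$. Given a feasible output $\widehat\x$, put $\y=\one-\widehat\x$. Since $(\p^\circ)^\top\y\ge0.4$, we can choose a sign $\varsigma$ with $(\q^\varsigma)^\top\y\ge0.4$. Then
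\[
1-u(\widehat\x)=J(\y)\ge\frac{0.4}{\psi(\q^\varsigma)}=(1-V(\p^\circ))\exp\left(-\frac{1}{50N^2}\Big(\frac{\varsigma cS}{5}+\frac1{400}\Big)\right).
\]
If $\varsigma S<0$ and $c|S|\ge1/40$, this gives $V(\p^\circ)-u(\widehat\x)\ge c|S|/(3500N^2)$. For large $C_1$, that exceeds $\eps$. So a correct output has $\varsigma=\sign(S)$.

\emph{Task (ii).} If $\one$ is feasible for $\mathbf P$, the answer is $\one$. Otherwise the optimal value $z$ is below $1$. Every solution of value at least $z$ then has some row cost at least $B$, since otherwise it could be improved by moving toward $\one$. By the minimax theorem, some convex combination $\p$ of the rows has $E(\p,z)\ge B$, and so $V(\p)\le z$. As $\x^*(\mathbf P)$ is feasible for $\p$, uniqueness gives $\x^*(\mathbf P)=\x^*(\p)$.

By \eqref{eq:grad}, $\x^*(\p)$ depends on at most one bit, say the one with index $k(\mathbf a)$. For any string that agrees with $\mathbf a$ at this index, the same vector is feasible for $\mathbf P$ and uniquely optimal for the relaxation $\p$. So the answer is the same for that string.

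Now suppose that $\mathbf a$ and $\mathbf a'$ give different answers. No string can agree both with $\mathbf a$ at $k(\mathbf a)$ and with $\mathbf a'$ at $k(\mathbf a')$. Hence these indices equal a common $k$, and $a_k\ne a'_k$. The answer is therefore a function of the $k$th bit.

Finally, Lemma~\ref{lem:dual} at flat prices gives $V(\one,y)=y/3$ for $y\in[2,3)$. Thus
\[
W(\p^\circ)=V(\p^\circ)=1-\tfrac16\exp\Big(-\tfrac1{50}\big(\tfrac1{16}+\tfrac{cS}{N^2}\big)\Big).
\]
An estimate of accuracy $\eps$ determines $\sign(S)$ when $|S|\ge C_1\eps N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\eps$ is small. By Lemma~\ref{lem:reduce}, an algorithm making $T$ queries yields a procedure that reads at most $T$ bits and outputs $\sign(S)$ whenever $|S|\ge C_1\max\{1,\eps N^2\}$.

For deterministic algorithms, take $N=\lfloor1/(2C_1\eps)\rfloor$. If fewer than $N/4$ bits are read, the unread bits can be set so that $S\ge N/2$, and also so that $S\le-N/2$. One of these two strings is answered wrongly. Hence $T\ge N/4$.

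For randomized algorithms, let $\theta>0$ be a small constant, take $N=\lfloor(\theta/(C_1\eps))^{2/3}\rfloor$, and draw $\mathbf a$ uniformly. The condition on $S$ holds whenever $|S|\ge\theta\sqrt N$. So the procedure outputs $\sign(S)$ with probability at least $\frac23(1-O(\theta))$.

Suppose that $T\le\theta^2N$. By padding, we may assume that exactly $\lfloor\theta^2N\rfloor$ distinct bits are read. Their sum $S_1$ satisfies $\EE|S_1|\le\theta\sqrt N$, and the sum $S_2$ of the other bits is independent of everything the procedure sees. Its success probability is therefore at most
\[
\tfrac12+\Pr\{|S_2|\le|S_1|\}\le\tfrac12+O\big((\EE|S_1|+1)/\sqrt N\big)=\tfrac12+O(\theta).
\]
For small $\theta$ this is a contradiction. Hence $T=\Omega(N)=\Omega(\eps^{-2/3})$.
\end{proof}

\section{Concave Packing Program using Comparison Oracle}
Several constraints can appear in the program to be solved, or in the queries. We take these in turn.

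\subsection{Solving Packing Programs with Price Queries}
Let $\OPT=\max\{u(\x):\mathbf P\x\le B\one\}$, where $\mathbf P$ has rows $\p^{(1)},\dots,\p^{(m)}$. A general capacity vector $\mathbf b$ reduces to this form by taking $B=\min_ib_i$ and scaling row $i$ by $B/b_i$. The next result uses the usual aggregation of constraints, as in \cite{PST}.

\begin{theorem}\label{thm:packing}
Suppose that every row of $\mathbf P$ is $\gamma$-regular. With probability at least $2/3$, one can find a feasible solution of value at least $(1-2\eps)\OPT$ using $\eps^{-2/3}\poly(n,m,1/\gamma,\log(1/\eps))$ comparisons between price vectors.
\end{theorem}
\begin{proof}
Let $\p$ be a convex combination of the rows. Every solution feasible for $\mathbf P$ is feasible for $\p$, and every solution feasible for $\p$ is feasible for some row. So $V(\p)\ge\OPT$, and $\p$ is $\gamma$-regular.

Run the ellipsoid method in $[0,2]^m$ with $\rho=\eps B/(2mn)$. Given a proposal $\boldsymbol\lambda$, apply Theorem~\ref{thm:main} to $\sum_i\lambda_i\p^{(i)}/|\boldsymbol\lambda|$, or to $\p^{(1)}$ if $\boldsymbol\lambda=\mathbf 0$. Choose $\beta$ so that all calls succeed with probability at least $2/3$. Let $\x_{\boldsymbol\lambda}$ be the output, and answer with the half-space
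\[
\{\boldsymbol\lambda':(\boldsymbol\lambda')^\top(\mathbf P\x_{\boldsymbol\lambda}-B\one)>0\},
\]
which excludes $\boldsymbol\lambda$.

At the end, some convex combination $\overline\x$ of the outputs satisfies $\mathbf P\overline\x\le(1+\eps)B\one$. Otherwise the minimax theorem gives a probability vector $\boldsymbol\lambda^*$ with $(\boldsymbol\lambda^*)^\top(\mathbf P\x_{\boldsymbol\lambda}-B\one)>\eps B$ for every proposal. The cube $\boldsymbol\lambda^*+[0,\rho]^m$ would then lie in all the half-spaces, contradicting Theorem~\ref{thm:ellipsoid}.

Find $\overline\x$ by linear programming and return $\overline\x/(1+\eps)$. By concavity, its value is at least $(1-\eps)\OPT/(1+\eps)$.
\end{proof}

\subsection{Queries with Two Constraints}
For linear objectives, \cite{BBDM} show that extra rows in the queries help by at most a linear factor. For concave objectives, one extra row circumvents Theorem~\ref{thm:lower}(i).

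\begin{theorem}\label{thm:tworows}
Suppose that the oracle compares total packings under constraint matrices with one or two rows. Then the CKCO problem can be solved with probability at least $9/10$ using $O(n\log(n/(\gamma\eps)))$ queries.
\end{theorem}

The idea is to add a nearly flat constraint that barely cuts off the optimum. When this constraint is tight, the total packing reveals one coordinate of a near-optimal solution. We first perturb the prices so that all near-optimal solutions are close together, as in \cite{LSV}.

With $r=\gamma^3/10$, set
\[
\omega=\eps r,\qquad\rho=\frac{\eps\gamma}{16},\qquad\lambda=\frac{\rho\gamma\omega^2}{20n},\qquad\eta=\frac{\gamma\lambda\rho}{2n},\qquad\nu=\frac{\eta B}{3n}.
\]
Draw $\q$ uniformly from $\p+[\omega,2\omega]^n$ and, independently, $y$ uniformly from $[B-\omega n,B]$. Let $\p'=\frac By\q$ and $z=V(\p')=V(\q,y)$. Then $\p'\ge\p$, and $\p'$ is $\gamma/2$-regular by Lemma~\ref{lem:near}. Scaling $\x^*(\p)$ by $(B-\omega n)/(B+2\omega n)$ shows that $z\ge(1-\eps/4)V(\p)$.

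\begin{lemma}\label{lem:stable}
With probability at least $9/10$, both of the following hold. The optimal solution $\x^\circ$ at $\p'$ is unique. Every $\x$ that is feasible for $\p'$ and has $u(\x)\ge z-\eta$ satisfies $\|\x-\x^\circ\|_\infty\le3\rho$.
\end{lemma}
\begin{proof}
We have $y=E(\q,z)$, and the slopes of $E(\q,\cdot)$ on $(0,1-\gamma/2]$ are at most $2n/\gamma$. Hence, given $\q$, the value $z$ has density at most $2/(\gamma\omega)$. For each fixed value, the concave function $E(\cdot,z)$ is differentiable almost everywhere. So it is almost surely differentiable at $\q$. Every optimal solution is a supergradient at $\q$, by Lemma~\ref{lem:basic}(iii), and uniqueness follows.

Define
\[
D_j^+=\frac{E(\q+\lambda\e_j,z)-E(\q,z)}{\lambda},\qquad D_j^-=\frac{E(\q,z)-E(\q-\lambda\e_j,z)}{\lambda}.
\]
Then $0\le D_j^+\le x_j^\circ\le D_j^-\le1$. For fixed $z$, the function $D_j^-$ is $D_j^+$ shifted by $\lambda$ in $q_j$. So the average of $D_j^--D_j^+$ over $q_j$ telescopes and is at most $\lambda/\omega$. The density bound now gives
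\[
\EE[D_j^--D_j^+]\le\frac{2\lambda}{\gamma\omega^2}=\frac{\rho}{10n}.
\]
With probability at least $9/10$, therefore, $D_j^--D_j^+\le\rho$ for all $j$.

Given $\x$ as in the statement, let $\theta=2\eta/\gamma$ and $\x''=(1-\theta)\x+\theta\one$. Then $u(\x'')\ge z-\eta+\theta(1-z)\ge z$, and $\q^\top\x''\le y+\theta n=y+\lambda\rho$. Consequently $E(\q\pm\lambda\e_j,z)\le y+\lambda\rho\pm\lambda x_j''$, which says that $D_j^+-\rho\le x_j''\le D_j^-+\rho$. Hence $|x_j-x_j^\circ|\le2\rho+\theta\le3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tworows}]
Assume the event of Lemma~\ref{lem:stable}. Let $H=|\x^\circ|$, and note that $H\ge B/\|\p'\|_\infty\ge(1+\gamma/2)B$. By bisection against flat prices, using \eqref{eq:flat}, find $H'$ with $H-2\nu\le H'<H$. For each $j$, consider the two constraints
\[
(\p')^\top\x\le B,\qquad\frac B{H'}(\one+\nu\e_j)^\top\x\le B .
\]
The second row lies in $[0,1]^n$, because $H'\ge(1+\nu)B$. Let $\x^{j}$ be the buyer's solution under these constraints.

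The vector $\frac{H-2\nu}{H+\nu}\x^\circ$ is feasible, so $u(\x^{j})\ge z-3\nu/B\ge z-\eta$. Lemma~\ref{lem:stable} gives $|x^{j}_j-x^\circ_j|\le3\rho$.

The vector $\x^\circ$ violates the second constraint, so $u(\x^{j})<u(\x^\circ)$ by uniqueness. That constraint must then be tight at $\x^{j}$, since otherwise moving toward $\x^\circ$ would improve $\x^{j}$. Therefore
\[
x^{j}_j=\frac{H'-|\x^{j}|}{\nu}.
\]
Since $|\x^{j}|\ge H'-\nu\ge B$, another bisection against flat prices determines $|\x^{j}|$ to within $\nu\rho$.

We thus obtain $\widetilde\x$ with $\|\widetilde\x-\x^\circ\|_\infty\le4\rho$, using $n+1$ bisections of $O(\log(n/(\gamma\eps)))$ queries each. Return $\widehat\x=\min\{\widetilde\x+4\rho\one,\one\}/(1+\eps/2)$. It is feasible for $\p$, because $\p^\top\x^\circ+8\rho n\le(1+\eps/2)B$. Its value is at least $z/(1+\eps/2)\ge(1-\eps)V(\p)$.
\end{proof}

\section{Conclusion and Future Work}
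Comparisons of total packings determine the optimal solutions of any concave knapsack program at all regular prices. The cost of recovering a solution grows as $\eps^{-2/3}$, up to logarithmic factors, and one additional constraint per query makes it logarithmic.

Our bounds are tight in the accuracy only. The polynomial in $n$ and $1/\gamma$ in Theorem~\ref{thm:main} is large, and its optimal form is open. We also do not know whether the margin from satiation can be dropped, or whether queries with several rows can overcome unknown comparison weights.

\appendix
\section{Necessity of Known Comparison Weights}\label{app:weights}
The algorithm of \cite{BBDM} also works when the oracle compares $\mathbf w^\top\x^*(\p)$ with $\mathbf w^\top\x^*(\q)$ for an unknown positive vector $\mathbf w$. The following example shows that no such result holds for concave objectives.

\begin{example}
Let $n=2$ and $B=3/2$. For $a\in\{2,3\}$, define $\psi_a(\p)=(p_1+p_2)^a(5p_1+7p_2)^{1-a}$. This function is convex and positively homogeneous, and
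\[
\nabla\log\psi_a(\p)=\frac{a\,(1,1)}{|\p|}-\frac{(a-1)\,(5,7)}{5p_1+7p_2}\in\Big[0,\frac3{|\p|}\Big]^2 .
\]
Lemma~\ref{lem:dual} therefore provides objectives $u_2$ and $u_3$. Pair $u_2$ with $\mathbf w=(1,13)$, and $u_3$ with $\mathbf w=(13,1)$. In both instances,
\[
\mathbf w^\top\x^*(\p)=14-a\cdot\max\{|\p|-B,0\}\left(\frac{14}{|\p|}-\frac{48}{5p_1+7p_2}\right)
\]
for $\p\ne\mathbf 0$, and $\mathbf w^\top\x^*(\mathbf 0)=14$. The subtracted terms differ only by the positive factor $a$, so the two oracles agree on every query.

At the regular price $(0.9,0.9)$, however, the unique optimal solutions are $\one-\frac1{36}(7,5)$ and $\one-\frac1{36}(8,4)$. By compactness, for all sufficiently small $\eps$ no feasible solution is $(1-\eps)$-optimal for both objectives. Hence no algorithm, with any number of price queries, succeeds on both instances with probability greater than $1/2$.
\end{example}

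\end{document}
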